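\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Quantum Non-Linear Regression in Every Norm}
\author{Claude}
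\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a smooth non-linear model with $d$ parameters can be fitted from $n$ queries to a quantum noisy function oracle. This regression step underlies recent work on quantum non-linear bandits, which left an explicit algorithm open. For every well-identified model and every norm, the optimal error is $\Gamma/n$ up to a factor $O(\log^2 d)$. Here $\Gamma$ is a Gaussian invariant of the norm and of the model's gradients. The result holds once $n$ exceeds a polynomial that does not involve the input dimension. The lower bound rests on a new uncertainty principle: if some function is concentrated on one symmetric convex body and its Fourier transform on another, then so is a Gaussian, after both bodies are dilated by $O(\log d)$. For queries in superposition we draw three consequences. The quadratic speed-up over least squares is governed by a type-2 constant. The optimal uniform prediction error is $\tilde\Theta(d/n)$ for every model. Linear bandits have minimax regret $\tilde\Theta(d)$, against $\tilde\Theta(d^{3/2})$ when actions are chosen classically.
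\end{abstract}

\section{Introduction}

Fitting a parametric model to noisy evaluations of an unknown function is the basic step of black-box optimization. Classically, $N$ evaluations give an error of order $1/\sqrt N$, and the theory of optimal design says how the coefficient depends on the model and on the loss \cite{elfving,kw}.

If the evaluations come from a quantum circuit, a single mean can be estimated to error $O(1/n)$ with $n$ queries \cite{montanaro}. This is the source of the polylogarithmic regret of quantum linear and kernelized bandits \cite{wan,dai,hikima}. To treat general models with $d$ parameters, Siam, Guan and Liu \cite{sgl} introduced a \emph{quantum non-linear regression oracle}. They proposed that a classical fit using $n^2$ samples can be fast-forwarded to $n$ quantum steps, giving Euclidean error $\tilde O(\sqrt d/n)$ whatever the input dimension. They offered an existence argument and left a specific algorithm as an open problem.

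What, then, is the true cost of quantum regression, and for which models are $n$ quantum queries worth $n^2$ classical samples?

We answer both questions up to logarithmic factors. Let $K$ and $L$ be symmetric convex bodies in $\R^d$, with norms $\|\cdot\|_K$ and $\|\cdot\|_L$, and let $G$ be a standard Gaussian vector. Define
\begin{equation}\label{eq:gamma}
\ell_K(A)=\big(\E\|AG\|_K^2\big)^{1/2},\qquad
\Gamma(K,L)=\min_{A\ \mathrm{invertible}}\ \ell_K(A)\,\ell_L(A^{-\top}).
\end{equation}
The \emph{Elfving body} $\cE$ of a model is the symmetric convex hull of its gradients at the true parameter. We show that the optimal error in the norm $\|\cdot\|_L$ is $\tilde\Theta(\Gamma(\cE,L)/n)$.

\medskip\noindent\textbf{Contributions.}

(1) We give an explicit regression algorithm, Q-GFR, and prove that it is optimal within a factor $O(\log^2 d)$ for every model, every norm and every interior parameter (Theorem~\ref{thm:main}). The result holds at polynomial query budgets. It covers superposed queries and, with a smaller body in place of $\cE$, classically chosen actions.

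(2) We determine when the quadratic speed-up is available. Over all norms, matching $N$ optimally designed classical samples takes $\tilde\Theta(\tau_2\sqrt N)$ superposed queries in the worst case, where $\tau_2$ is the type-2 constant of $\cE$ (Theorem~\ref{thm:type}). The rate $\tilde O(\sqrt d/n)$ is not attainable in general. The correct worst-case rate is $\tilde\Theta(d/n)$ (Corollary~\ref{cor:euclid}).

(3) With superposed queries, every model has optimal uniform prediction error between $\Omega(d/n)$ and $O(d\log d/n)$ (Theorem~\ref{thm:uniform}). It follows that linear bandits have minimax regret $\tilde\Theta(d)$ when each superposed query is charged its expected gap (Theorem~\ref{thm:regret}). This is below the $\Omega(d^{3/2})$ lower bound for classically chosen actions \cite{lll2}.

\medskip\noindent\textbf{Technical Novelties.}

(1) A query lower bound reduces to showing that no function can be concentrated on $K$ while its Fourier transform is concentrated on $L$. Volumes and variances do not decide this for general bodies. We prove that $\Gamma(K,L)$ decides it, up to logarithms (Theorem~\ref{thm:up}).

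(2) The proof extracts independent random signs from an arbitrary wave function by comparing each coordinate with its conditional median. Position coordinates are exposed in increasing order and frequency coordinates in decreasing order. With these opposite orders, the one-dimensional uncertainty principle applies to each coordinate separately. The optimality condition of \eqref{eq:gamma} then supplies the right basis and weights for combining the $d$ inequalities.

\section{Related Work}

\noindent\textbf{Quantum Bandits.} Wan et al.\ \cite{wan} obtained regret $\tilde O(d^2)$ for linear bandits with classically chosen actions. Later work reduced this to $\tilde O(d^{3/2})$, and to $\tilde O(d)$ for polynomially many actions \cite{hikima,lll1}. Liu, Li and Lui \cite{lll2} proved the lower bound $\Omega(d^{3/2}\log(1+T/d^{3/2}))$ for general action sets. Superposed queries have been used for best-arm identification \cite{wylc}, and for convex bandits with regret charged at a separately reported point \cite{lizhang}. Their effect on regret is raised as an open question in \cite{onregret}.

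\smallskip\noindent\textbf{Quantum Estimation.} Reading a vector from a linear phase by a Fourier measurement is due to Jordan \cite{jordan}. The method was developed for probability oracles in \cite{gaw} and for multivariate means in \cite{chj}, with lower bounds for particular $\ell_p$ geometries. Our algorithm is of this kind. What is new is its choice of state and its optimality for all geometries. Our reduction from algorithms to Fourier concentration combines the polynomial method \cite{beals} with the band-limited priors of G\'orecki et al.\ \cite{pi}. The closest earlier use of that reduction is \cite{multiphase}, which treats independent phases under quadratic loss. The coordinate model in Corollary~\ref{cor:euclid} is the regression counterpart of that problem. Quantum regression on a stored data matrix, as in \cite{chendewolf}, is a different task.

\smallskip\noindent\textbf{Convex Geometry.} The volume form of the uncertainty principle is classical \cite{ds}. The functional $\ell_K$ and the $K$-convexity inequality come from the local theory of Banach spaces \cite{ftj,pisier}. Banaszczyk \cite{banaszczyk} applied them to lattice transference. Dadush et al.\ \cite{dntt} combined an optimal Gaussian factorization with $K$-convexity to characterize vector balancing, and the last step of our proof of Theorem~\ref{thm:up} follows the same pattern.

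\section{Preliminaries}

\subsection{Problem Statement}

The action set $\cX$ is finite but arbitrarily large. No bound below depends on its size or on the dimension of its elements. The learner knows a model $f_x(w)$, for $x\in\cX$ and $w\in\cW\subset\R^d$. Action $x$ has a random reward $Y_x\in[-1,1]$ with mean $f_0(x)=f_x(w^*)$. The learner must output $\hat w$ with $\|\hat w-w^*\|_L$ small, for a given norm.

A \emph{body} is a compact, convex, origin-symmetric set with non-empty interior. Its polar satisfies $\|y\|_{K^\circ}=\max_{p\in K}\ip py$. We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. The letters $c,C$ denote positive absolute constants, and tildes hide logarithmic factors. The Fourier transform is $\hat\psi(z)=(2\pi)^{-d/2}\int e^{-i\ip pz}\psi(p)\,dp$.

The quantity $\ell_K(A)$ depends only on $AA^\top$ and is monotone in it. The product in \eqref{eq:gamma} is invariant under scaling of $A$ and tends to infinity with the condition number of $A$. So the minimum is attained, and we may take $A$ positive definite. Enlarging either body cannot increase $\Gamma$, and
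\[
\Gamma(sK,tL)=\Gamma(K,L)/(st),\qquad \Gamma(A^{-1}K,A^\top L)=\Gamma(K,L).
\]
We set $\Gamma(K,L)=\infty$ if $K$ has empty interior.

\subsection{Quantum Computation}

\textbf{Quantum Noisy Function Oracle.} As in \cite{wan,sgl}, each action has a unitary $\cO_x$ with
\[
\cO_x\ket0=\sum_y\sqrt{\Pr[Y_x=y]}\,\ket y\ket{\phi_{x,y}}.
\]
The noise laws and the states $\ket{\phi_{x,y}}$ are unknown. One query applies $\sum_{x}\sum_{s\in\{-1,0,1\}}\ket{x,s}\bra{x,s}\otimes\cO_x^{s}$. Under \emph{superposed access}, which the regression step of \cite{sgl} uses, the register holding $x$ may be in any state. Under \emph{arm-wise access}, that register is measured before each query. In both cases the learner is adaptive and may keep quantum memory. Registers are finite-dimensional and measurements have finitely many outcomes.

\smallskip\noindent\textbf{Quantum Subroutines.} We use two standard results.

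\begin{lemma}[Mean estimation \cite{montanaro}]\label{lem:qme}
With $O(\epsilon^{-1}\log(1/\delta))$ queries to $\cO_x$ and its inverse, one can estimate $f_0(x)$ to error $\epsilon$ with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}[Hamiltonian simulation \cite{lowchuang,gslw}]\label{lem:sim}
Let $U$ be unitary and let $H=(\bra0\otimes I)U(\ket0\otimes I)$ be Hermitian. For $t\ge0$ and $\eta\in(0,1/2)$, a circuit with $O(t+\log(1/\eta))$ controlled uses of $U$ and $U^\dagger$ maps every state $\ket0\ket\phi$ to within distance $\eta$ of $\ket0\,e^{itH}\ket\phi$.
\end{lemma}

\subsection{Assumptions}

\begin{assumption}[Realizability]\label{a:real}
$\cW\subseteq[0,1]^d$ is compact and convex with non-empty interior, and $w^*\in\cW$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
For all $x$ and $w$, we have $|f_x(w)|\le1/2$, $|\nabla f_x(w)|\le C_g$ and $\|\nabla^2f_x(w)\|_{\rm op}\le C_h$.
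\end{assumption}

\begin{assumption}[Identifiability]\label{a:id}
There are a distribution $\cU$ on $\cX$ and a number $\mu>0$ such that $\E_{x\sim\cU}(f_x(w)-f_x(w'))^2\ge\mu|w-w'|^2$ for all $w,w'\in\cW$.
\end{assumption}

These parallel the three assumptions of \cite{sgl}. Since $\cW$ is bounded, their growth condition, imposed at every possible $w^*$, implies Assumption~\ref{a:id}. Nothing is assumed about the dependence on $x$. We put
\[
\kappa=\max\{2,d,C_g,C_h,1/\mu\},\qquad \rho=\mu/C_g.
\]

\section{Q-GFR Algorithm}

For a parameter $w$ and a distribution $\pi$ on $\cX$, called a \emph{design}, define
\[
\cE(w)=\Big\{\sum_x\alpha_x\nabla f_x(w):\|\alpha\|_1\le1\Big\},\qquad
Z_\pi(w)=\Big\{\sum_x\alpha_x\nabla f_x(w):|\alpha_x|\le\pi_x\ \text{for all }x\Big\}.
\]
The family $\cK(w)$ of \emph{accessible sets} is $\{\cE(w)\}$ under superposed access. Under arm-wise access it consists of all the sets $Z_\pi(w)$. The complexity of the problem at $w$ is
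\[
\Gamma_L(w)=\inf_{K\in\cK(w)}\Gamma(K,L).
\]

Algorithm~\ref{alg} states Quantum Gaussian Fourier Regression (Q-GFR). Step 1 finds a rough estimate $\hat w_0$, close enough to $w^*$ that the model can be linearized. Let $h=w^*-\hat w_0$. For any $p$ in an accessible set, $O(t)$ queries then produce the phase $e^{it\ip ph}$. Steps 4 and 5 do this for a Gaussian superposition of vectors $p=Au$, and Step 6 returns $h$ plus Gaussian noise with the dual covariance. The two factors of \eqref{eq:gamma} measure the cost of fitting the Gaussian inside $K$ and the size of that noise.

\begin{algorithm}[t]
\caption{Q-GFR}\label{alg}
\textbf{Input:} model $f$, body $L$, query budget $n$.
\begin{algorithmic}[1]
\STATE Compute a pilot estimate $\hat w_0$ of Euclidean accuracy $n^{-2/3}$ (Lemma~\ref{lem:pilot}).
\STATE Choose $K\in\cK(\hat w_0)$ with $\Gamma(K,L)\le8\Gamma_L(\hat w_0)$. Under arm-wise access, use a design on $O(d\log 2d)$ actions.
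\STATE Choose $A$ attaining $\Gamma(K,L)$, scaled so that $\ell_K(A)=1/100$. Set $t=cn$.
\STATE Prepare a discretized state with amplitudes proportional to $e^{-|u|^2/4}$ on $\{u:Au\in K\}$.
\STATE Write $Au=\sum_x\alpha_x(u)\nabla f_x(\hat w_0)$ and apply the phase $\exp\big(it\sum_x\alpha_x(u)(f_0(x)-f_x(\hat w_0))\big)$.
\STATE Measure in the Fourier basis and call the outcome $z$.
\end{algorithmic}
\textbf{Output:} $\hat w=\hat w_0+A^{-\top}z/t$.
\end{algorithm}

\section{Theoretical Analysis}

This section states the results. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Optimal Quantum Non-Linear Regression}

\begin{theorem}[Optimal error in every norm]\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose Assumptions \ref{a:real}--\ref{a:id} hold and $n\ge\kappa^C$. Fix either type of access and any body $L$.

(a) For every $w^*\in\cW$ and every oracle, Q-GFR makes at most $n$ queries and, with probability at least $0.9$,
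\[
\|\hat w-w^*\|_L\le \frac{C\,\Gamma_L(w^*)}{n}.
\]

(b) Let $R=16d/(\rho n)$ and suppose $w_0+RB\subseteq\cW$. Suppose an $n$-query algorithm achieves $\|\hat w-w^*\|_L\le\epsilon$ with probability at least $3/4$, for every $w^*\in w_0+RB$ and every oracle. Then
\[
\epsilon\ge\frac{\Gamma_L(w_0)}{C\,n\log^2(2d)}.
\]
\end{theorem}

\begin{remark}
The algorithm in (b) may be tailored to $w_0$, while Q-GFR is given no such point. Neither the threshold $\kappa^C$ nor the logarithmic gap depends on $L$ or on the input dimension. The gap does not grow with $n$.
\end{remark}

\noindent\textbf{Proof Sketch.} Part (a) bounds the errors from truncation, linearization and simulation in Algorithm~\ref{alg}. For part (b), take rewards in $\{\pm1\}$. Near $w_0$, the amplitudes of any algorithm are close to trigonometric polynomials in $w^*$. Each has its frequencies in $nK$ for some accessible $K$. Multiplying by the square root of a band-limited prior gives a function supported in $2nK'$, with $K'$ accessible, whose Fourier transform is concentrated on $\epsilon L$. The next theorem finishes the argument.

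\subsection{Uncertainty Analysis}

Call a unit vector $\psi\in L^2(\R^d)$ \emph{$(K,L)$-concentrated} if $\int_K|\psi|^2\ge2/3$ and $\int_L|\hat\psi|^2\ge2/3$.

\begin{theorem}[Uncertainty principle for two convex bodies]\label{thm:up}
Let $K,L$ be bodies in $\R^d$. If some function is $(K,L)$-concentrated, then $\Gamma(K,L)\le C\log^2(2d)$. Conversely, if $\Gamma(K,L)\le2/3$, then some Gaussian function is $(K,L)$-concentrated.
\end{theorem}

\subsection{Speed-Up Analysis}

Fix $w$ and write $\cE=\cE(w)$ and $\Sigma_\pi=\sum_x\pi_x\nabla f_x(w)\nabla f_x(w)^\top$. Consider least squares with $N$ classical observations of unit variance, under the best design. Its asymptotic root mean square error is $V_L/\sqrt N$, where
\[
V_L=\inf_{\pi:\ \Sigma_\pi\succ0}\ \ell_L(\Sigma_\pi^{-1/2}).
\]
By Theorem~\ref{thm:main}, for large $N$ it takes $\tilde\Theta(\sqrt N\,\Gamma(\cE,L)/V_L)$ superposed queries to match this error. The Gaussian \emph{type-2 constant} $\tau_2$ of $\cE$ is the least number such that
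\[
\E\Big\|\sum_iG_iv_i\Big\|_\cE^2\le\tau_2^2\sum_i\|v_i\|_\cE^2
\]
for all finite sequences $(v_i)$, where the $G_i$ are independent standard Gaussians.

\begin{theorem}[The speed-up is governed by type 2]\label{thm:type}
Every body $L$ satisfies $V_L\le\Gamma(\cE,L)\le\tau_2V_L$. Some ellipsoid $L$ satisfies $\Gamma(\cE,L)\ge\tau_2V_L/(C\log 2d)$.
\end{theorem}

So, up to logarithms, the speed-up is never more than quadratic, and it is quadratic for all norms exactly when $\tau_2$ is polylogarithmic in $d$. The constant $\tau_2$ is $1$ for an ellipsoid, of order $\sqrt{\log d}$ for a cube, and of order $\sqrt d$ for a cross-polytope.

\begin{corollary}[Euclidean error]\label{cor:euclid}
(a) Under superposed access, $\Gamma_B(w)\le d/\sqrt\mu$ for every model.

(b) Let $f_i(w)=\sqrt d\,w_i$ for $i=1,\dots,d$, on $\cW=[0,1/(2\sqrt d)]^d$. This model has $\mu=1$ and $\Gamma_B(w)\ge\sqrt{2/\pi}\,d$.

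(c) Under arm-wise access, $\Gamma_B(w)\ge d^{3/2}/C_g$ for every model.
\end{corollary}

\begin{remark}
In (b), Theorem~\ref{thm:main} forces error $\Omega(d/(n\log^2 2d))$ at a budget $n$ polynomial in $d$. Hence the bound $\sqrt{Cd\iota}/T_0$ stated in \cite{sgl}, with $C$ absolute and $\iota$ logarithmic, cannot in general be achieved with $\tilde O(T_0)$ queries. Part (a) shows that its dependence on $T_0$ is correct.
\end{remark}

\subsection{Regret Analysis}

For optimization, the relevant loss is the largest prediction error over all actions. The Kiefer--Wolfowitz theorem \cite{kw} says that the classical optimal maximum prediction variance is $d/N$ for every model. There is a similarly universal quantum law.

\begin{theorem}[Uniform prediction]\label{thm:uniform}
In the setting of Theorem~\ref{thm:main}, $n$ superposed queries give a predictor $\hat f$ such that, with probability at least $0.9$,
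\[
\max_{x\in\cX}|\hat f(x)-f_0(x)|\le Cd\log(2d)/n .
\]
A maximizer of $\hat f$ therefore has simple regret $O(d\log(2d)/n)$. Conversely, for every model, any uniform error guaranteed with probability $3/4$ on a ball $w_0+RB\subseteq\cW$ is at least $d/(20n)$.
\end{theorem}

We now turn to cumulative regret for linear rewards. Here $\cX\subset\R^d$ and $f_0(x)=\ip x{w^*}$, and we assume only that rewards lie in $[-1,1]$. Let $q_t(x)$ be the probability that measuring the action register just before query $t$ would give $x$. The expected regret is
\[
R_T=\sum_{t=1}^T\sum_xq_t(x)\Big(\max_{x'}f_0(x')-f_0(x)\Big).
\]
Every query is charged. Under arm-wise access this is the usual definition.

\begin{theorem}[Linear bandits with superposed queries]\label{thm:regret}
For every action set and every $T\ge2$, some algorithm has $R_T=O(d\log(2d)\log^2T)$ on all instances. If $\cX=\{\pm1\}^d$ and $T\ge d$, every algorithm has $R_T\ge d/8$ on some instance.
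\end{theorem}

\begin{remark}
The upper bound does not depend on $|\cX|$, so it extends to compact action sets by taking a fine net. It therefore applies to the spherical cap on which arm-wise learners suffer regret $\Omega(d^{3/2}\log(1+T/d^{3/2}))$ \cite{lll2}.
\end{remark}

\section{Conclusion}

The quantity $\Gamma$ determines the query cost of quantum non-linear regression, in every norm and under both types of access, up to a factor $O(\log^2d)$. A pilot estimate followed by one Gaussian Fourier measurement attains this cost. Our bounds count queries only, and we have not bounded the time needed to find $A$ or the coefficients $\alpha(u)$. We have also not determined the best logarithmic factor in Theorem~\ref{thm:up}, or the optimal error below the threshold $\kappa^C$.

\appendix

\section{Auxiliary Lemmas}

The first two lemmas are quoted from the literature. Throughout, $\lambda_d=C\log(2d)$ for a sufficiently large $C$.

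\begin{lemma}[{$K$-convexity; \cite{ftj} and \cite[Chapters 2 and 3]{pisier}}]\label{lem:pisier}
Let $K$ be a body in $\R^d$.

(a) If $F(G)\in\R^d$ is square-integrable and $M=\E[F(G)G^\top]$, then $\ell_K(M)\le\lambda_d(\E\|F(G)\|_K^2)^{1/2}$.

(b) $\Gamma(K,K^\circ)\le d\lambda_d$.
\end{lemma}

\begin{lemma}[$\ell_1$ sparsification \cite{talagrand,cohenpeng}]\label{lem:sparse}
For finitely many vectors $v_x\in\R^k$ there are weights $s_x\ge0$, of which $O(k\log2k)$ are non-zero, such that for all $u$,
\[
\tfrac12\sum_x|\ip{v_x}u|\le\sum_xs_x|\ip{v_x}u|\le2\sum_x|\ip{v_x}u|.
\]
\end{lemma}

\begin{lemma}[Derivative of $\ell_K$]\label{lem:grad}
For every body $K$ there is a positive semidefinite matrix $M_K$ of trace one such that
\[
\frac{d}{ds}\log\ell_K(I+sD)\Big|_{s=0}=\tr(M_KD)\ \text{ for all }D,\qquad
\ell_{K^\circ}(M_K)\le\frac{\lambda_d}{\ell_K(I)}.
\]
\end{lemma}
\begin{proof}
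Let $F$ be the gradient of $\frac12\|\cdot\|_K^2$. It exists almost everywhere and satisfies $\ip{F(p)}p=\|p\|_K^2$ and $\|F(p)\|_{K^\circ}=\|p\|_K$. Put $M_K=\E[F(G)G^\top]/\ell_K(I)^2$, which has trace one.

The function $y\mapsto\frac12\E\|y+G\|_K^2$ is smooth and convex, with gradient $\E F(y+G)$. Differentiating the Gaussian density shows that its Hessian at $0$ is $\E[F(G)G^\top]$. So $M_K$ is symmetric and positive semidefinite.

By dominated convergence, the derivative of $\frac12\ell_K(I+sD)^2$ at $0$ is $\E\ip{F(G)}{DG}=\ell_K(I)^2\tr(M_KD)$. The last claim is Lemma~\ref{lem:pisier}(a) applied to $K^\circ$.
\end{proof}

\begin{lemma}[Stability of accessible sets]\label{lem:stable}
(a) For each $K\in\cK(w)$ there is a body $K'\in\cK(w)$ with $K+\rho B\subseteq2K'$.

(b) If $C_h|w-w'|\le\rho$, then $\Gamma_L(w')\le2\Gamma_L(w)$.
\end{lemma}
\begin{proof}
Letting $w'\to w$ in Assumption~\ref{a:id} gives, for all unit vectors $u$,
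\begin{equation}\label{eq:fisher}
\E_{x\sim\cU}\ip{\nabla f_x(w)}u^2\ge\mu .
\end{equation}
This holds at interior points, and by continuity on all of $\cW$. The support function of $Z_\cU(w)$ at $u$ is therefore $\E_{x\sim\cU}|\ip{\nabla f_x(w)}u|\ge\mu/C_g$. Hence $\rho B\subseteq Z_\cU(w)\subseteq\cE(w)$. Part (a) follows from $\cE+\cE=2\cE$ and $Z_\pi+Z_\cU=2Z_{(\pi+\cU)/2}$.

For (b), each gradient moves by at most $\rho$. So every $K\in\cK(w)$ lies in $K_1+\rho B$ for some $K_1\in\cK(w')$. Now apply (a) at $w'$.
\end{proof}

\section{Full Proofs}\label{app:proofs}

\subsection{Uncertainty Analysis}

\begin{lemma}\label{lem:width}
Suppose $\psi$ is $(K,L)$-concentrated. Then every positive semidefinite matrix $M$ satisfies
\[
\ell_{K^\circ}(M)\,\ell_{L^\circ}(M)\ge(\tr M)^2/2500 .
\]
\end{lemma}
\begin{proof}
Rotations commute with the Fourier transform, so we may assume $M=\mathrm{diag}(t_1,\dots,t_d)$. Let $X$ have density proportional to $|\psi|^2\mathbf 1_K$, and let $Y$ have density proportional to $|\hat\psi|^2\mathbf 1_L$.

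Let $m_i(X_{<i})$ be the least conditional median of $X_i$ given the \emph{earlier} coordinates. Let $m_i'(Y_{>i})$ be the least conditional median of $Y_i$ given the \emph{later} coordinates. Set these functions to zero where the conditioning density vanishes. Define
\[
a_i=\E|X_i-m_i(X_{<i})|,\qquad b_i=\E|Y_i-m'_i(Y_{>i})| .
\]
These numbers are finite and positive, because $X$ and $Y$ are bounded and have densities.

\emph{Step 1: lower bounds on the two widths.} Put $\varepsilon_i=\sign(X_i-m_i(X_{<i}))$. The conditional law of $X_i$ has a density, so $\varepsilon_i$ is a uniform sign given $X_{<i}$. The earlier signs are functions of $X_{<i}$, so $\varepsilon_1,\dots,\varepsilon_d$ are independent. Also $\E[m_i(X_{<i})\varepsilon_i]=0$, which gives $\E[X_i\varepsilon_i]=a_i$.

Let $G'$ be a standard Gaussian vector independent of $X$, and set $G_i=\varepsilon_i|G_i'|$. Then $G$ is standard Gaussian. Since $X\in K$,
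\begin{equation}\label{eq:widthK}
\ell_{K^\circ}(M)\ge\E\|MG\|_{K^\circ}\ge\E\ip X{MG}=\sqrt{2/\pi}\,\sum_it_ia_i .
\end{equation}
The same argument with the coordinates in reverse order gives
\begin{equation}\label{eq:widthL}
\ell_{L^\circ}(M)\ge\sqrt{2/\pi}\,\sum_it_ib_i .
\end{equation}

\emph{Step 2: a lower bound on each product $a_ib_i$.} Fix $i$. Let $P$ be multiplication by the indicator of $\{|x_i-m_i(x_{<i})|\le10a_i\}$. Let $Q$ be the Fourier multiplier given by the indicator of $\{|y_i-m_i'(y_{>i})|\le10b_i\}$. Both are orthogonal projections. By Markov's inequality, $\ip\psi{P\psi}$ and $\ip\psi{Q\psi}$ are each at least $\frac23\cdot\frac9{10}=0.6$. Any two orthogonal projections satisfy $\|P+Q\|\le1+\|PQ\|$. Hence $\|PQ\|\ge0.2$.

Now apply the Fourier transform to the coordinates after $i$ only, so that functions have arguments $(x_{<i},x_i,y_{>i})$. The symbol of $P$ does not involve the later coordinates, and the symbol of $Q$ does not involve the earlier ones. Both operators therefore act separately on each line on which $(x_{<i},y_{>i})$ is fixed.

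On such a line, $P$ restricts position to an interval of length $20a_i$, and $Q$ restricts frequency to an interval of length $20b_i$. The product of these two restrictions has Hilbert--Schmidt norm $(400a_ib_i/2\pi)^{1/2}$. This bounds the operator norm on every line, and hence bounds $\|PQ\|$. So $a_ib_i\ge2\pi\cdot10^{-4}$.

\emph{Step 3.} Multiply \eqref{eq:widthK} by \eqref{eq:widthL} and use the Cauchy--Schwarz inequality:
\[
\ell_{K^\circ}(M)\,\ell_{L^\circ}(M)\ge\frac2\pi\Big(\sum_it_i\sqrt{a_ib_i}\Big)^2\ge4\cdot10^{-4}(\tr M)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Let $A$ attain the minimum in \eqref{eq:gamma}. Replace $K$, $L$ and $\psi$ by $A^{-1}K$, $A^\top L$ and $|\det A|^{1/2}\psi(A\,\cdot)$. This preserves concentration and $\Gamma$, and moves the minimum to the identity.

For symmetric $D$, the derivative of $\log\ell_K(I+sD)+\log\ell_L((I+sD)^{-1})$ must vanish at $s=0$. By Lemma~\ref{lem:grad} it equals $\tr((M_K-M_L)D)$. So $M_K=M_L$. Call this matrix $M$. Lemmas \ref{lem:width} and \ref{lem:grad} give
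\[
\frac1{2500}\le\ell_{K^\circ}(M)\,\ell_{L^\circ}(M)\le\frac{\lambda_d^2}{\ell_K(I)\,\ell_L(I)}=\frac{\lambda_d^2}{\Gamma(K,L)} .
\]

For the converse, scale a minimizer so that $\ell_K(A)^2=1/3$. Let $\psi$ be the square root of the density of $AG$. Then $|\hat\psi|^2$ is the density of $A^{-\top}G/2$, and $\ell_L(A^{-\top}/2)^2=3\Gamma(K,L)^2/4\le1/3$. Markov's inequality shows that $\psi$ is $(K,L)$-concentrated.
\end{proof}

\subsection{Regression Upper Bound}

\begin{lemma}[Pilot estimate]\label{lem:pilot}
For $r\in(0,1)$, $O(\kappa^6r^{-1}\log^2(\kappa/r))$ arm-wise queries give $\hat w_0\in\cW$ with $|\hat w_0-w^*|\le r$, with probability at least $0.99$.
\end{lemma}
\begin{proof}
Let $\eta=r/(7\kappa^2)$, and let $\mathcal N\subset\cW$ be an $\eta$-net of size at most $(3\sqrt d/\eta)^d$. Say that $x$ \emph{separates} $w\ne w'$ if
\[
|f_x(w)-f_x(w')|\ge\sqrt{\mu/2}\,|w-w'|.
\]
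The left side is always at most $C_g|w-w'|$. By Assumption~\ref{a:id}, a draw from $\cU$ therefore separates a given pair with probability at least $\mu/(2C_g^2)$. By a union bound, some set $S$ of $O(\kappa^4\log(\kappa/r))$ actions separates all pairs in $\mathcal N$.

Use Lemma~\ref{lem:qme} to estimate $f_0$ on $S$ to error $\eta$, with total failure probability $0.01$. This takes the stated number of queries. Let $\hat w_0\in\mathcal N$ minimize the largest residual on $S$. The net point $w'$ nearest to $w^*$ has residuals at most $(1+C_g)\eta$, so $\hat w_0$ does too. Thus $\sqrt{\mu/2}\,|\hat w_0-w'|\le2(1+C_g)\eta$, and $|\hat w_0-w^*|\le7\kappa^2\eta=r$.
\end{proof}

\begin{lemma}[Gaussian Fourier estimate]\label{lem:gauss}
Let $g_x\in\R^d$, $b_x\in\R$ and $t\ge1$ be known. Suppose an unknown $h$, lying in a known bounded set, satisfies
\[
|f_0(x)-b_x-\ip{g_x}h|\le\frac{1}{100t}\quad\text{for all }x .
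\]
Let $K$ be an accessible body formed from the vectors $g_x$. Then one can compute $\hat h$ with $\|\hat h-h\|_L\le600\,\Gamma(K,L)/t$, with probability at least $0.95$. The cost is $O(t)$ superposed queries. If $K=Z_\pi$ and $\pi$ is supported on $m$ actions, the cost is $O(t+m\log2m)$ arm-wise queries.
\end{lemma}
\begin{proof}
Take a minimizer $A$ with $\ell_K(A)=1/100$. Then $\ell_L(A^{-\top})=100\,\Gamma(K,L)$.

\emph{Ideal state.} Let $\gamma_h(u)=(2\pi)^{-d/4}e^{-|u|^2/4}e^{it\ip{Au}h}$. A Fourier measurement of $\gamma_h$ returns $z=tA^\top h+G/2$. So $\hat h=A^{-\top}z/t$ has error $A^{-\top}G/(2t)$. By Markov's inequality, its norm exceeds $500\,\Gamma(K,L)/t$ with probability at most $0.01$.

\emph{Finite register.} The vector $AG$ lies outside the interior of $K$ with probability at most $10^{-4}$. So the part of $\gamma_h$ outside the interior of $A^{-1}K$ has norm at most $0.01$. Approximate the remaining part by a step function. This gives finitely many disjoint small cubes $J\subset A^{-1}K$, with centres $u_J$, and a unit vector $(c_J)$ such that
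\[
\sum_Jc_J\,e^{it\ip{Au_J}h}\ket J
\]
is within $0.02$ of $\gamma_h$ for every $h$ in the bounded set. Here $\ket J$ is identified with the normalized indicator of $J$. The Fourier measurement restricts to a measurement on the span of these indicators. We prepare $\sum_Jc_J\ket J$, which needs no queries.

\emph{Phase under superposed access.} Write $Au_J=\sum_x\alpha_x(J)g_x$ with $\|\alpha(J)\|_1\le1$. Choose a distribution $q(J)$ with $q_x(J)\ge|\alpha_x(J)|$. Controlled on $J$, let $W$ prepare $\sum_x\sqrt{q_x(J)}\ket x$ and then query the oracle. Let $D$ read $J$, $x$ and the reward $y$, and rotate a fresh qubit so that its amplitude on $\ket0$ is $y\alpha_x(J)/q_x(J)$, with $0/0=0$.

The unitary $U=W^\dagger DW$ uses two queries. Its block in Lemma~\ref{lem:sim} is the diagonal matrix with entries $H_{JJ}=\sum_x\alpha_x(J)f_0(x)$. So $O(t)$ queries apply $e^{itH}$ to error $0.01$.

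\emph{Phase under arm-wise access.} Here we can take $|\alpha_x(J)|\le\pi_x$. For each $x$ in the support of $\pi$ in turn, use the same construction with the single action $x$, coefficient $\alpha_x(J)/\pi_x$, time $t\pi_x$ and error $0.01/m$. The product applies $e^{itH}$ to error $0.01$, with $O(t+m\log2m)$ queries.

\emph{Total error.} Apply also the known phase $\exp(-it\sum_x\alpha_x(J)b_x)$. By hypothesis, the combined phase angle is within $0.01$ of $t\ip{Au_J}h$. The final state is thus within $0.04$ of $\gamma_h$, so the failure probability is at most $0.05$. The slack between $500$ and $600$ allows the outcome to be rounded to a finite set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Use Lemma~\ref{lem:pilot} with $r=n^{-2/3}$. For $n\ge\kappa^C$ this costs at most $n/2$ queries, and we also have $C_hr\le\rho$ and $nC_hr^2\le0.01$. When the pilot succeeds, Lemma~\ref{lem:stable} gives $\Gamma_L(\hat w_0)\le2\Gamma_L(w^*)$. Put $g_x=\nabla f_x(\hat w_0)$.

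We check that Step 2 can be carried out under arm-wise access. Take $\pi$ with $\Gamma(Z_\pi,L)\le2\Gamma_L(\hat w_0)$. Apply Lemma~\ref{lem:sparse} to the vectors $\pi_x(g_x,1)\in\R^{d+1}$. The last coordinate gives $\sum_xs_x\pi_x\le2$. Let $\pi'_x$ be proportional to $s_x\pi_x$. Comparing support functions gives $Z_{\pi'}\supseteq Z_\pi/4$, and $\pi'$ uses $O(d\log2d)$ actions.

Now apply Lemma~\ref{lem:gauss} with $b_x=f_x(\hat w_0)$, $h=w^*-\hat w_0$ and $t=cn$. Its hypothesis holds by Taylor's theorem. For small $c$ it uses at most $n/2$ queries. With probability at least $0.94$, the error is at most $600\cdot16\,\Gamma_L(w^*)/(cn)$.
\end{proof}

\subsection{Regression Lower Bound}

\begin{lemma}[From algorithms to concentration]\label{lem:reduce}
Under the hypotheses of Theorem~\ref{thm:main}(b), there are a body $K'\in\cK(w_0)$ and a unit vector $\psi$, supported in $2nK'$, with $\int_{\epsilon L}|\hat\psi|^2\ge2/3$.
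\end{lemma}
\begin{proof}
\emph{Hard oracles.} Use one reward qubit whose basis states stand for $+1$ and $-1$. Let $\cO_x$ be the rotation by the angle $\theta_x(w^*)$, where $\theta_x(w)=\frac12\arccos f_x(w)$. The mean reward is $\cos2\theta_x(w^*)=f_x(w^*)$. Since $|f_x|\le1/2$, we have $\nabla\theta_x(w_0)=\beta_x\nabla f_x(w_0)$ with $|\beta_x|\le1$, and $\|\nabla^2\theta_x\|_{\rm op}\le C_h+C_g^2$.

For every $h\in\R^d$, define the \emph{linearized oracle} to be the rotation by $\theta_x(w_0)+\ip{\nabla\theta_x(w_0)}h$. For $n\ge\kappa^C$ we have
\begin{equation}\label{eq:lin}
n(C_h+C_g^2)R^2\le0.01 .
\end{equation}
Let $|h|\le R$ and $w^*=w_0+h$. Replacing the $n$ true queries by linearized ones, one at a time as in \cite{bbbv}, changes the purified final state by at most $0.01$. So with the linearized oracle the algorithm still succeeds with probability at least $0.74$.

\emph{Frequencies.} Purify the algorithm, keeping a record of every measurement. With the linearized oracle, its final state is a finite sum $\sum_j\Psi_j(h)\ket j$. The label $j$ determines the output, which we write as $w_0+v_j$.

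In the block of action $x$, each matrix entry of a query is a linear combination of $1$ and $e^{\pm i\beta_x\ip{\nabla f_x(w_0)}h}$. All other operations are independent of $h$. By induction, $\Psi_j$ is a finite linear combination of functions $e^{i\ip ph}$ with $p\in n\cE(w_0)$.

Under arm-wise access, $j$ also records the $n$ actions. If $\pi$ is their empirical distribution, the frequencies of $\Psi_j$ lie in $nZ_\pi(w_0)$. In either case they lie in $nK_j$ for some $K_j\in\cK(w_0)$.

\emph{Prior.} Let $s=n\rho/\sqrt d$. Define $\chi(p)=\prod_is^{-1/2}\cos(\pi p_i/(2s))$ on the cube $[-s,s]^d\subseteq n\rho B$, and $\chi=0$ elsewhere. Draw $h$ from the density $|\hat\chi|^2$. Then
\[
\E|h|^2=\|\nabla\chi\|_2^2=\frac{\pi^2d^2}{4n^2\rho^2}\le0.01R^2 .
\]
So $|h|\le R$ with probability at least $0.99$. Put $\Phi_j=\Psi_j\hat\chi$. Then $\sum_j\|\Phi_j\|_2^2=1$, and the overall success probability is
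\[
\sum_j\int_{v_j+\epsilon L}|\Phi_j|^2\ge0.99\cdot0.74>2/3 .
\]
Hence some non-zero $\Phi_j$ has at least two thirds of its squared norm in $v_j+\epsilon L$.

This $\Phi_j$ is the Fourier transform of a finite combination of translates of $\chi$. That combination is supported in $n(K_j+\rho B)$, which lies in $2nK'$ by Lemma~\ref{lem:stable}. Normalize it and multiply it by $e^{-i\ip p{v_j}}$. The support is unchanged, and the Fourier transform is now concentrated on $\epsilon L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Lemma~\ref{lem:reduce} and Theorem~\ref{thm:up} give
\[
\frac{\Gamma_L(w_0)}{2n\epsilon}\le\frac{\Gamma(K',L)}{2n\epsilon}=\Gamma(2nK',\epsilon L)\le C\log^2(2d).\qedhere
\]
\end{proof}

\subsection{Speed-Up Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:type}]
Let $\mathcal S$ be the set of positive semidefinite matrices $S$ with $S\preceq\Sigma_\pi$ for some design $\pi$. It is closed and convex. By Cauchy--Schwarz, it contains $vv^\top$ for every $v\in\cE$. Averaging with weights proportional to $\|X\|_\cE^2$ gives
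\begin{equation}\label{eq:cov}
\E[XX^\top]\in\big(\E\|X\|_\cE^2\big)\,\mathcal S
\end{equation}
for every square-integrable random vector $X$.

Take $X=AG$ in \eqref{eq:cov}. Then $AA^\top\preceq\ell_\cE(A)^2\Sigma_\pi$ for some $\pi$, and so $\Sigma_\pi^{-1}\preceq\ell_\cE(A)^2A^{-\top}A^{-1}$. Hence $V_L\le\ell_\cE(A)\,\ell_L(A^{-\top})$ for every $A$, which is the first inequality.

The vector $\sum_xG_x\sqrt{\pi_x}\,\nabla f_x(w)$ has covariance $\Sigma_\pi$, and each gradient lies in $\cE$. So $\ell_\cE(\Sigma_\pi^{1/2})\le\tau_2$. Choosing $A=\Sigma_\pi^{1/2}$ in \eqref{eq:gamma} gives the second inequality.

For the last claim, \eqref{eq:cov} shows that $\sum_iv_iv_i^\top\in\mathcal S$ whenever $\sum_i\|v_i\|_\cE^2=1$. Therefore $\max_\pi\ell_\cE(\Sigma_\pi^{1/2})=\tau_2$. Averaging a maximizer with $\cU$ gives a design with $\Sigma_\pi\succ0$ and $\ell_\cE(\Sigma_\pi^{1/2})\ge\tau_2/2$. A linear reparametrization preserves $\Gamma$, $V_L$ and $\tau_2$, so assume $\Sigma_\pi=I$.

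Let $M=M_\cE$ and define $\|z\|_L^2=z^\top(M+I/d)z$. Then $V_L\le\ell_L(I)=\sqrt2$. For positive definite $A$, Lemma~\ref{lem:grad} gives
\[
\tr(MA)=\E\ip{AG}{MG}\le\ell_\cE(A)\,\ell_{\cE^\circ}(M)\le\frac{2\lambda_d}{\tau_2}\,\ell_\cE(A).
\]
Since $\tr M=1$, Jensen's inequality in an eigenbasis of $A$ gives $\ell_L(A^{-1})^2\ge\tr(MA^{-2})\ge(\tr MA)^{-2}$. Thus $\Gamma(\cE,L)\ge\tau_2/(2\lambda_d)\ge\tau_2V_L/(3\lambda_d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:euclid}]
By \eqref{eq:fisher}, $\cE\supseteq\sqrt\mu B$. Taking $A=I$ proves (a).

For positive definite $A$, we have $\ell_B(A^{-1})\ge\tr(A^{-1})/\sqrt d\ge d^{3/2}/\tr A$. In (b), $\|p\|_\cE=\|p\|_1/\sqrt d$ and $\E|(AG)_i|\ge\sqrt{2/\pi}\,A_{ii}$. So $\ell_\cE(A)\ge\sqrt{2/\pi}\,\tr A/\sqrt d$, and multiplying the two bounds proves (b).

In (c), $\|G\|_{Z_\pi^\circ}=\sum_x\pi_x|\ip{\nabla f_x(w)}G|$, so $\ell_{Z_\pi^\circ}(I)\le C_g$. Hence $\tr A=\E\ip{AG}G\le C_g\,\ell_{Z_\pi}(A)$. Combining this with the bound on $\ell_B(A^{-1})$ proves (c).
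\end{proof}

\subsection{Regret Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Run Q-GFR, choosing $K=\cE(\hat w_0)$ and $L=K^\circ$ after the pilot step. Output
\[
\hat f(x)=f_x(\hat w_0)+\ip{\nabla f_x(\hat w_0)}{\hat w-\hat w_0}.
\]
When the pilot succeeds, the uniform error is at most $\|\hat w-w^*\|_{K^\circ}+0.01/n$. Lemmas \ref{lem:gauss} and \ref{lem:pisier}(b) give the upper bound.

Conversely, suppose $\hat f$ has uniform error at most $\epsilon$. Write $\cE=\cE(w_0)$ and $h=w^*-w_0$. Let $\hat h$ minimize $\max_x|\hat f(x)-f_x(w_0)-\ip{\nabla f_x(w_0)}{\hat h}|$. The value of this maximum at $h$ is at most $\epsilon+C_hR^2/2$. By \eqref{eq:lin},
\[
\|\hat h-h\|_{\cE^\circ}\le\epsilon':=2\epsilon+0.01/n .
\]
Lemma~\ref{lem:reduce} gives a unit vector $\psi$ supported in $2n\cE$ with $\int_{\epsilon'\cE^\circ}|\hat\psi|^2\ge2/3$. By Cauchy--Schwarz, $|\hat\psi|^2\le\vol(2n\cE)/(2\pi)^d$ everywhere. The Blaschke--Santal\'o inequality \cite{pisier} states that $\vol(\cE)\vol(\cE^\circ)\le\vol(B)^2$, and $\vol(B)^2\le(2\pi e/d)^d$. Therefore $2/3\le(2en\epsilon'/d)^d$. It follows that $\epsilon'\ge d/(3en)$, and so $\epsilon\ge d/(20n)$.
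\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
\emph{Upper bound.} We use phased elimination, starting from $\cX_1=\cX$. If only one action remains, play it until the end. In phase $k$, work in the span of $\cX_k$ and set $K=\conv(\pm\cX_k)$. Let $h$ be the projection of $w^*$ onto this span. It lies in the bounded set $K^\circ$.

Apply Lemma~\ref{lem:gauss} on the action set $\cX_k$, with $g_x=x$, $b_x=0$, $L=K^\circ$ and $t=600\,d\lambda_d2^k$. By Lemma~\ref{lem:pisier}(b), one run estimates all means in $\cX_k$ to error $2^{-k}$ with probability at least $0.95$. Make $O(\log T)$ independent runs and take the median estimate for each action. With probability at least $1-T^{-2}$ a majority of the runs succeed, and then all the medians are accurate. Let $\cX_{k+1}$ consist of the actions whose estimate is within $2\cdot2^{-k}$ of the largest.

Phase $k$ uses $O(d\lambda_d2^k\log T)$ queries, during which the action register is supported on $\cX_k$. By padding we may assume that it uses at least $2^k$ queries, so there are $O(\log T)$ phases.

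If all earlier phases succeeded, then $\cX_k$ contains an optimal action and all its actions have gap at most $8\cdot2^{-k}$. Phase $k$ then contributes regret $O(d\lambda_d\log T)$. The event that some phase fails contributes $O(T\cdot T^{-2}\log T)$. Summing over the phases gives the bound.

\emph{Lower bound.} Let $\eta=1/(4T)$ and draw $w^*$ uniformly from $\{\pm\eta\}^d$. All means lie in $[-1/4,1/4]$. Use the rotation oracles of Lemma~\ref{lem:reduce}.

Flipping the sign of $w_i^*$ changes each rotation angle by at most $2\eta$. So it changes the purified state before any query by at most $2\eta T=1/2$, and it changes each $q_t$ by at most $1/2$ in total variation. Averaged over $w^*$, a draw $x\sim q_t$ therefore has $x_i\ne\sign w_i^*$ with probability at least $1/4$. Each such coordinate adds $2\eta$ to the gap of $x$. The average regret is at least $T\cdot d\cdot2\eta/4=d/8$.
\end{proof}

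\end{document}
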